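\documentclass[preprint,12pt]{elsarticle}

\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\diam}{\operatorname{diam}}

\begin{document}
\begin{frontmatter}

\title{The Value of Spare Stations in Fault-Tolerant Emergency Vertex Cover}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In $k$-fold Emergency Vertex Cover, budgets of minimum sum are placed at the vertices of a connected graph so that each edge can be reached and traversed from $k$ distinct stations. Using exactly $k$ stations is known to lose a factor of at most $2$. We ask how much of this loss is recovered by spare stations. Let $\rho(k,\ell)$ be the worst-case ratio between the optimum with at most $\ell$ stations and the unrestricted optimum, and let $\sigma=(\ell-k+1)/k$. We prove that, as $\sigma\to0$,
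\[
\rho(k,\ell)=2-2\sigma\log_2(1/\sigma)+O\bigl(\sigma\log\log(1/\sigma)\bigr).
\]
In particular, the $k$-station algorithm of Niu and Jia has worst-case ratio $2-(2+o(1))(\log_2k)/k$ as $k\to\infty$, and $o(k)$ spare stations leave the limit $2$ unchanged. We also prove that $2^{O(1/\varepsilon^3)}k$ stations suffice for ratio $1+\varepsilon$, for all $k$ and $0<\varepsilon\le1$. As $k\to\infty$, the ratio tends to $2$ exactly when $\ell/k\to1$, and to $1$ exactly when $\ell/k\to\infty$.
\end{abstract}

\begin{keyword}
Emergency vertex cover \sep Spare stations \sep Multiple coverage \sep Sum of radii \sep Worst-case ratio
\end{keyword}
\end{frontmatter}

\section{Introduction}
\label{sec:intro}

An emergency service must decide how many stations to operate~\cite{toregas1971} and how much backup they should provide for one another~\cite{hogan1986}. These decisions interact. If every road must be served by $k$ stations and only $k$ are opened, each needs enough resources to serve the whole network. With spare stations, each may leave some distant roads to the others, and the total resource requirement may fall.

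Emergency Vertex Cover (Em-VC), introduced by Angel et al.~\cite{angel2026}, allows this saving to be measured. A station covers an edge when its budget pays for travelling to the edge and along it, and the cost of a solution is the sum of its budgets. Niu and Jia~\cite{niu2026} studied station limits in two settings. For ordinary coverage, they showed that a second station improves the approximation guarantee from $4/3$ to $5/4$. For $k$-fold coverage, they showed that the best solution with exactly $k$ stations is within a factor $2$ of the optimum, and within $5/3$ when $k=2$.

We ask the question that joins these settings: what are spare stations worth under $k$-fold coverage? Let $\rho(k,\ell)$ be the worst-case factor lost by allowing at most $\ell\ge k$ stations, and put $\sigma=(\ell-k+1)/k$. Our main result is that
\[
\rho(k,\ell)=2-(2+o(1))\,\sigma\log_2(1/\sigma)\qquad\text{as }\sigma\to0,
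\]
uniformly in $k$ and $\ell$. For $\ell=k$ and large $k$, this improves the guarantee of~\cite{niu2026} to $2-(2+o(1))(\log_2k)/k$ and shows that the coefficient of the second term is best possible.

The upper bound rests on a stability theorem. If the ratio of an instance is close to $2$, almost all of the optimal budget belongs to about $k$ stations of nearly equal budget. Walking towards these stations in steps of halving length then leads to vertices that are slightly closer than usual to about $\log_2(1/\sigma)$ of them. Such vertices give a cheaper solution. The lower bound is a unit-length graph in which no vertex is closer than usual to more than about $\log_2(1/\sigma)$ stations.

We then consider many spare stations. We show that ratio $1+\varepsilon$ can be reached with a number of stations that is linear in $k$ and independent of the graph. The factor multiplying $k$ must grow as $\varepsilon\to0$. Thus, for large $k$, the entire decrease of the ratio from $2$ to $1$ takes place while the number of spare stations is proportional to $k$.

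\section{Related work}
\label{sec:related}

Angel et al.~\cite{angel2026} proved that Em-VC is NP-hard, that one station gives a $4/3$-approximation, and that one station is optimal for unit lengths. They suggested support restrictions and robustness as directions for further study. The closest work to ours is~\cite{niu2026}, whose results on multiple coverage read $\rho(k,k)\le2$ and $4/3\le\rho(2,2)\le5/3$ in our notation. We use the expanded graph of~\cite{angel2026} and the path-length estimate in the form given in~\cite{niu2026}.

Em-VC is a special case of covering a metric space by balls with minimum sum of radii. For single coverage, Grandoni et al.~\cite{grandoni2026} recently gave a randomized polynomial-time approximation scheme. For multiple coverage, Bhowmick et al.~\cite{bhowmick} gave constant-factor approximations, including under a limit on the number of centers. These algorithms are compared with an optimum that obeys the same limit, so they do not bound the cost of the limit itself.

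A related factor $2$ occurs in broadcast domination. Beaudou et al.~\cite{beaudou} bounded the broadcast domination number by twice the multipacking number plus $3$. Rajendraprasad et al.~\cite{hypercubes} showed that hypercubes attain this factor asymptotically. These results involve neither a coverage multiplicity nor a station limit.

Some of our tools have familiar antecedents. The update rule in Section~\ref{sec:lower} resembles the counter rule of Misra and Gries~\cite{misra1982}. In Section~\ref{sec:many}, we select a scale by averaging and enlarge the balls above it, a standard device also used in~\cite{grandoni2026}. Charging smaller balls to separated shortest paths follows the idea behind the radius bounds of Erd\H{o}s et al.~\cite{erdos1989}.

\section{Problem formulation}
\label{sec:model}

\subsection{Multiple coverage}

An instance is a finite connected simple graph $G=(V,E)$ with $|V|\ge k$, $E\neq\varnothing$, and positive edge lengths $w(e)$. Write $d$ for shortest-path distance. A solution gives each vertex a budget $p_v\ge0$ and costs $\sum_vp_v$. Its \emph{stations} are the vertices with $p_v>0$. Station $v$ covers $e=\{r,s\}$ if
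\[
p_v\ge c_v(e)=\min\{d(v,r),d(v,s)\}+w(e).
\]
A \emph{$k$-fold cover} is a solution in which each edge is covered by at least $k$ stations. Its minimum cost is $\OPT_k$.

\subsection{Station limits}

For $\ell\ge k$, let $A_{k,\ell}$ be the minimum cost of a $k$-fold cover with at most $\ell$ stations, and define
\[
\rho(k,\ell)=\sup_G\frac{A_{k,\ell}}{\OPT_k}.
\]
This quantity is nonincreasing in $\ell$. Put $M(v)=\max_ec_v(e)$. Then $U_k=A_{k,k}$ is the sum of the $k$ smallest values of $M$, which is the cost returned by Algorithm~2 of~\cite{niu2026}. Logarithms have base $2$, and we write
\[
q=\ell-k+1,\qquad \sigma=\frac qk,\qquad \Lambda=\log\frac1\sigma .
\]
Thus, $\ell$ stations form a $k$-fold cover exactly when no edge is missed by $q$ of them. All constants in $O(\cdot)$ are absolute, and $x^+=\max\{x,0\}$.

\section{The expanded metric graph and basic properties}
\label{sec:expanded}

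\subsection{Balls and shortest paths}

Following~\cite{angel2026}, replace each edge $e=\{r,s\}$ by a star $X_e$ with three legs of length $w(e)/2$, ending at $r$, $s$, and a new point $t_e$. Treating the legs as continuous segments gives a compact metric graph $X$, whose distance extends $d$. Every point of $X_e$ is within $w(e)$ of both $r$ and $s$. The word \emph{vertex} always refers to $V$. Let $B(x,r)$ denote a closed ball in $X$, and let $B_v=B(v,p_v)$ for a station $v$.

\begin{lemma}[{\cite[Lemmas 1 and 2]{niu2026}}]
\label{lem:balls}
For each vertex $v$ and edge $e$,
\[
\max_{z\in X_e}d(v,z)=d(v,t_e)=c_v(e).
\]
Hence $M(v)=\max_{z\in X}d(v,z)$, and a solution is a $k$-fold cover exactly when each point of $X$ lies in at least $k$ station balls. The intersection of a ball of radius $p$ with a shortest path is contained in a subpath of length at most $2p$.
\end{lemma}

Integrating the number of balls along a path gives the following consequence.

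\begin{corollary}
\label{cor:average}
Given balls of total radius $\mu$ and a shortest path of length $\lambda>0$, some point of the path lies in at most $2\mu/\lambda$ of the balls. In particular, $k\diam(X)\le2\OPT_k$.
\end{corollary}

\subsection{Splitting interval covers}

The next fact is folklore.

\begin{lemma}
\label{lem:split}
If finitely many closed intervals cover each point of $[0,D]$ at least $k$ times, where $D>0$, they can be partitioned into $k$ classes that each cover $[0,D]$.
\end{lemma}

\begin{proof}
Grow the classes from left to right, always extending a class whose covered initial segment $[0,x]$ is shortest. An empty class has $x=0$. If $x<D$, at least $k$ intervals contain $[x,x+\xi]$ for small $\xi>0$. The chosen class contains none of them. Each other class contains at most one, namely its latest interval. An unused interval therefore extends the chosen class. At the end, distribute the remaining intervals arbitrarily.
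\end{proof}

\section{The structure of instances with ratio close to two}
\label{sec:structure}

Scale the lengths so that $\OPT_k=k$, and fix an optimal solution. Then $\diam(X)\le2$. Throughout this section, assume that
\begin{equation}
\label{eq:near}
U_k\ge2k-2\Delta,\qquad \Delta=\eta k,
\end{equation}
where $\eta>0$ is smaller than a suitable absolute constant. We show that the solution is within $O(\Delta)$ of one whose budgets are all $0$ or $1$.

Let $H_\tau=\{v\in V:M(v)\le2-\tau\}$. Since $U_k\le2k-\tau\min\{k,|H_\tau|\}$,
\begin{equation}
\label{eq:hubs}
|H_\tau|\le2\Delta/\tau\qquad\text{for }\tau>2\eta.
\end{equation}
Call a vertex \emph{peripheral} if it is outside $H_{4\eta}$. At most $k/2$ vertices are not peripheral. By~\eqref{eq:near}, we can also fix a shortest path $Q$ in $X$ of length $D\in[2-2\eta,2]$. We identify $Q$ with $[0,D]$.

\subsection{Counting large stations}

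\begin{lemma}
\label{lem:count}
We have $\sum_v(p_v-1)^+\le\Delta$. For $0<\beta<1/2$, at most $k+\Delta/(1-2\beta)$ stations have budget at least $1-\beta$.
\end{lemma}

\begin{proof}
Enclose each set $B_v\cap Q$ in an interval of length $2p_v$ and apply Lemma~\ref{lem:split}. This partitions the stations into $k$ classes, each of total budget at least $1-\eta$.

Each class has budget at least $1-\eta+\sum(p_v-1)^+$, where the sum is over its members. Indeed, if the sum is positive, the budget is at least $1$ plus the sum. Adding over the classes proves the first claim.

A class with $j$ budgets of at least $1-\beta$ has total budget at least $1-\eta+(j-1)(1-2\beta)$. This is immediate for $j\le1$. For $j\ge2$, it follows from $j(1-\beta)\ge1+(j-1)(1-2\beta)$. Adding over the classes proves the second claim.
\end{proof}

Call a station \emph{large} if $p_v\ge0.6$, and \emph{small} otherwise. Let $L$ be the set of large stations. Lemma~\ref{lem:count} gives $|L|\le k+5\Delta$.

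Let $\lambda_v\le2p_v$ be the length of $B_v\cap Q$, and call $v$ \emph{tight} if $\lambda_v\ge1.99p_v$. Since $\sum_v(2p_v-\lambda_v)\le2k-kD\le2\Delta$, the stations that are not tight have total budget at most $200\Delta$.

\begin{lemma}
\label{lem:large}
$|L|\ge k-O(\Delta)$.
\end{lemma}

\begin{proof}
Every point lies in at least $k-|L|$ small balls. Let $z$ be the midpoint of $Q$. Consider a tight small station $v$, and let $g$ be the distance from $z$ to $B_v\cap Q$. If this set lies on one side of $z$, then $1.99p_v\le1-g$. Otherwise, $1.99p_v\le2p_v-2g$. In both cases $g+2p_v\le1.21$, so $B_v\subseteq B(z,1.21)$.

Suppose some point is farther than $1.3$ from $z$. On a shortest path from $z$ to it, the points at distances in $[1.22,1.3]$ avoid every tight small ball. Corollary~\ref{cor:average} gives $k-|L|\le400\Delta/0.08$. If there is no such point, every small station whose ball contains $z$ belongs to $H_{0.1}$. Then~\eqref{eq:hubs} gives $k-|L|\le20\Delta$.
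\end{proof}

\subsection{Concentration of the budgets}

Let $f(z)$ be the number of large balls that miss $z$. For a vertex $u$, put
\[
Q_u=\{z\in Q:0.9\le d(u,z)\le1.1\}.
\]

\begin{lemma}
\label{lem:shell}
If $u$ is peripheral, then $\int_{Q_u}f=O(\Delta)$.
\end{lemma}

\begin{proof}
For each station $v$, let $J_v=[d(u,v)-p_v,\,d(u,v)+p_v]$. This interval contains $d(u,z)$ whenever $z\in B_v$. The intervals therefore cover $[0,2-4\eta]$ at least $k$ times. Their total length is $2k$, which exceeds this requirement by only $4\Delta$.

Let $I=[0.85,1.15]$. If $v$ is large and $J_v\not\supseteq I$, then $J_v$ has length at least $0.05$ outside $[0,2]$. There are at most $80\Delta$ such stations. Hence the intervals of small stations have total length at most
\[
0.3k+4\Delta-0.3(|L|-80\Delta)=O(\Delta)
\]
inside $I$, by Lemma~\ref{lem:large}. A small station whose ball meets $Q_u$ contributes at least $\min\{2p_v,0.05\}\ge p_v/12$ to this length. These stations thus have total budget $O(\Delta)$.

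Each $z\in Q_u$ lies in at least $k-|L|+f(z)\ge f(z)-5\Delta$ small balls. Integrating over $Q_u$ and using Lemma~\ref{lem:balls} proves the claim.
\end{proof}

\begin{theorem}[Stability]
\label{thm:stability}
If $\OPT_k=k$ and~\eqref{eq:near} holds with $\eta$ sufficiently small, then
\[
\sum_{v\in L}|1-p_v|+\sum_{v\notin L}p_v=O(\Delta).
\]
\end{theorem}

\begin{proof}
Let $L^*$ be the set of tight large stations, so that $|L^*|\ge k-O(\Delta)$. For $v\in L^*$, let $a_v$ and $b_v$ be the first and last points of $B_v\cap Q$.

We first show that only $O(\Delta)$ peripheral members of $L^*$ have budget below $0.97$. Each is at distance at least $D/2\ge0.99$ from an end of $Q$. Consider those for which this holds at the right end, and choose one, $u$, with $b_u$ largest. Along $[b_u,D]$, the distance from $u$ passes from at most $0.97$ to at least $0.99$. Hence $Q_u\cap(b_u,D]$ has length at least $0.02$. All stations under consideration miss this set, so there are $O(\Delta)$ of them by Lemma~\ref{lem:shell}. The left end is symmetric.

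Since $L^*$ has at least $k/2-O(\Delta)$ peripheral members, one of them, say $u$, has $p_u\ge0.97$. Both ends of $Q$ are within
\[
p_u+(D-1.99p_u)\le1.04
\]
of $u$. Consequently, both are at distance at least $D-1.04\ge0.95$ from $u$. Thus $Q_u$ contains $[0,0.05]$ and $[D-0.05,D]$, and
\[
\int_{Q_u}f\ge\sum_{v\in L^*}\bigl(\min\{a_v,0.05\}+\min\{D-b_v,0.05\}\bigr)
\ge\frac1{40}\sum_{v\in L^*}(D-2p_v).
\]
Lemma~\ref{lem:shell} now gives $\sum_{v\in L}p_v\ge k-O(\Delta)$, so the small stations have total budget $O(\Delta)$. Finally, by Lemma~\ref{lem:count},
\[
\sum_{v\in L}|1-p_v|=|L|-\sum_{v\in L}p_v+2\sum_{v\in L}(p_v-1)^+=O(\Delta).\qedhere
\]
\end{proof}

For $y\in X$, define the set of distant large stations by
\[
F(y,\tau)=\{v\in L:d(y,v)>1+\tau\}.
\]

\begin{corollary}
\label{cor:distant}
There is an absolute constant $K$ such that $|F(y,\tau)|\le K\Delta/\tau$ for all $y\in X$ and $0<\tau\le1$.
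\end{corollary}

\begin{proof}
Take a shortest path of length $\tau/2$ from $y$, for example towards the farther end of $Q$. By Theorem~\ref{thm:stability} and Corollary~\ref{cor:average}, some point $z$ on it lies in $O(\Delta/\tau)$ small balls. Since $|L|\le k+5\Delta$, only $O(\Delta/\tau)$ large balls miss $z$. A member of $F(y,\tau)$ whose ball contains $z$ has budget above $1+\tau/2$. Lemma~\ref{lem:count} allows at most $2\Delta/\tau$ such stations.
\end{proof}

\section{The approximation ratio with few spare stations}
\label{sec:few}

Let $\sigma$ be smaller than a suitable absolute constant, and set
\[
\eta=\sigma(\Lambda-7\log\Lambda-47),\qquad \Delta=\eta k,\qquad
\gamma=\frac1\Lambda,\qquad\delta=\sigma\Lambda^6.
\]
Then
\begin{equation}
\label{eq:parameters}
q\le\Delta\le q\Lambda,\qquad \Delta/\delta\le k/\Lambda^5,\qquad 14\delta\le\gamma\le1/40.
\end{equation}
In Sections~\ref{sec:far}--\ref{sec:upper}, we suppose that an instance satisfies
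\begin{equation}
\label{eq:contra}
\OPT_k=k,\qquad A_{k,\ell}\ge2k-2\Delta,
\end{equation}
and derive a contradiction. Since $U_k\ge A_{k,\ell}$, Section~\ref{sec:structure} applies. Also, $|V|>\ell$, since otherwise $A_{k,\ell}=\OPT_k$.

\subsection{Common far points and long edges}
\label{sec:far}

\begin{lemma}[A common far point]
\label{lem:far}
Let $0<\tau\le1$ and $W\subseteq V$, with $4\Delta/\tau\le|W|\le k$. Some point of $X$ is farther than $2-\tau$ from at least $q$ vertices of $W$.
\end{lemma}

\begin{proof}
Otherwise, give budget $2-\tau$ to each vertex of $W$ and budget $2$ to $\ell-|W|$ other vertices. Each point is missed by at most $q-1$ of these stations. They form a $k$-fold cover of cost
\[
2\ell-\tau|W|\le2k+2(q-1)-4\Delta<2k-2\Delta,
\]
contrary to~\eqref{eq:contra}.
\end{proof}

We will construct points of $X$ and round them to distinct vertices. The next two lemmas provide regions where this rounding is cheap. For a vertex $r$, let $N_\tau(r)$ consist of $\lfloor2K\Delta/\tau\rfloor$ large stations farthest from $r$, with ties broken arbitrarily.

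\begin{lemma}
\label{lem:long}
Let $\tau\in\{\delta,\gamma\}$ and $w(e)\ge3\tau$. Then $e$ has an endpoint in $H_\tau$. If $r$ is its only such endpoint, then $F(t_e,\tau)\subseteq N_\tau(r)$.
\end{lemma}

\begin{proof}
Write $e=\{r,s\}$. Let $L_r=\{v\in L:d(v,r)+w(e)\le1+\tau\}$, and define $L_s$ in the same way. Then $F(t_e,\tau)=L\setminus(L_r\cup L_s)$.

If $|L_r|>K\Delta/\tau$, Corollary~\ref{cor:distant} places every point within $1+\tau$ of a member of $L_r$. That member is within $1-2\tau$ of $r$, so $r\in H_\tau$. The same holds for $s$. The first claim follows because $|L|>3K\Delta/\tau$.

If $s\notin H_\tau$, then $|L\setminus L_r|\le2K\Delta/\tau$. Every member of $L\setminus L_r$ is farther from $r$ than every member of $L_r$. Hence $F(t_e,\tau)\subseteq L\setminus L_r\subseteq N_\tau(r)$.
\end{proof}

\begin{lemma}[A region with short edges]
\label{lem:region}
For each $W\subseteq V$ with $|W|\le4\Delta/\delta$, some ball $B(y,1-5\gamma)$ avoids $W$ and every star $X_e$ with $w(e)\ge3\delta$.
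\end{lemma}

\begin{proof}
Call the points to be avoided \emph{forbidden}. Let $\mathcal F$ consist of the following subsets of $L$:
\begin{enumerate}
\item $F(r,\gamma)$ for $r\in W\cup H_\delta$;
\item $F(t_e,\gamma)$ for edges $e$ with both endpoints in $H_\gamma$;
\item $N_\gamma(r)$ for $r\in H_\gamma$.
\end{enumerate}
Each has at most $2K\Delta/\gamma$ elements. By~\eqref{eq:hubs} and~\eqref{eq:parameters},
\[
|\mathcal F|=O\!\left(\frac\Delta\delta+\frac{\Delta^2}{\gamma^2}\right)
=O\!\left(\frac{q^2}{\sigma\Lambda^5}\right).
\]

For every forbidden point $z$, some member of $\mathcal F$ contains $F(z,4\gamma)$. This is clear for $z\in W$. Suppose $z\in X_e$. If $3\delta\le w(e)<3\gamma$, Lemma~\ref{lem:long} gives an endpoint $r\in H_\delta$, and $F(z,4\gamma)\subseteq F(r,\gamma)$ because $d(z,r)<3\gamma$. If $w(e)\ge3\gamma$, use $F(z,4\gamma)\subseteq F(t_e,\gamma)$, which follows from Lemma~\ref{lem:balls}, and apply Lemma~\ref{lem:long} with $\tau=\gamma$.

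Choose a uniformly random set $Z\subseteq L$ of size $\lceil4\Delta/\gamma\rceil$. For each $F\in\mathcal F$,
\[
\Pr\bigl[|Z\cap F|\ge q\bigr]\le\binom{|Z|}q\left(\frac{|F|}{|L|}\right)^q
\le\left(\frac{3|Z||F|}{q|L|}\right)^q\le(C\sigma\Lambda^4)^q,
\]
where $C$ is absolute. The sum of these probabilities is at most
\[
O(1/\Lambda)\,q^2(C\sigma\Lambda^4)^{q-1}<1,
\]
since $q^2x^{q-1}\le1$ for $0<x\le1/4$. Fix $Z$ meeting every member of $\mathcal F$ in fewer than $q$ elements.

Lemma~\ref{lem:far} gives a point $y$ farther than $2-\gamma$ from $q$ members of $Z$. If $d(y,z)\le1-5\gamma$, all $q$ belong to $F(z,4\gamma)$. Hence $z$ is not forbidden.
\end{proof}

\subsection{Walks with halving steps}
\label{sec:walk}

Let $L'=\{v:p_v\ge1-10\gamma\}\subseteq L$. Lemma~\ref{lem:count} and~\eqref{eq:parameters} give
\begin{equation}
\label{eq:Lprime}
|L'|\le k+\frac{\Delta}{1-20\gamma}\le k+\Delta+40q.
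\end{equation}
By Theorem~\ref{thm:stability}, both $|L\setminus L'|$ and $\sum_{b\notin L'}p_b$ are $O(\Delta/\gamma)$. For $a\in L$, let $\mu(a)$ be the total budget of the stations $b\notin L'$ with $d(a,b)>1+\gamma$. Corollary~\ref{cor:distant} yields
\[
\sum_{a\in L}\mu(a)=\sum_{b\notin L'}p_b|F(b,\gamma)|=O(\Delta^2/\gamma^2)=O(q^2\Lambda^4).
\]
Thus only $O(k/\Lambda^2)$ large stations have $\mu(a)>q\delta$. By Lemma~\ref{lem:count}, at most $\Delta/\delta$ have budget above $1+\delta$. Therefore the set
\[
P=\{a\in L':p_a\le1+\delta,\ \mu(a)\le q\delta\}
\]
has at least $k/2$ elements. Put
\begin{equation}
\label{eq:t}
m=\left\lceil\frac{4\Delta}\delta\right\rceil,\qquad
t=\left\lfloor\log\frac\gamma{7\delta}\right\rfloor>\Lambda-7\log\Lambda-4.
\end{equation}

\begin{lemma}
\label{lem:walk}
There are distinct vertices $u_1,\ldots,u_m$, stations $a_1,\ldots,a_m\in P$, and pairwise disjoint $t$-element sets $T_1,\ldots,T_m\subseteq P$ such that
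\[
d(u_i,a_i)\le8\gamma+4\delta,\qquad d(u_i,v)\le1-3\delta\quad\text{for }v\in T_i.
\]
\end{lemma}

\begin{proof}
We have $mt+K\Delta/\delta=O(k/\Lambda^4)<|P|$. By Corollary~\ref{cor:distant}, at every stage of the construction, each point of $X$ is within $1+\delta$ of a station of $P$ not yet placed in any $T_i$.

To construct $u_i$, obtain $y$ from Lemma~\ref{lem:region} with $W=\{u_1,\ldots,u_{i-1}\}$. Each move below follows a shortest path and stops early if it reaches its target. Choose $a_i\in P$ within $1+\delta$ of $y$, and move a distance $1-7\gamma$ from $y$ towards it. The resulting point $z_0$ satisfies $d(z_0,a_i)\le7\gamma+\delta$.

For $j=1,\ldots,t$, choose an unused station $v_j\in P$ within $1+\delta$ of $z_{j-1}$ and place it in $T_i$. Move a distance $\gamma2^{-j}$ towards it, reaching $z_j$. Then, for every $j$,
\[
d(z_t,v_j)\le1+\delta-\gamma2^{-j}+\sum_{h=j+1}^t\gamma2^{-h}
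=1+\delta-\gamma2^{-t}\le1-6\delta.
\]
Also, $d(z_t,a_i)\le8\gamma+\delta$ and $d(y,z_t)\le1-6\gamma$.

By the choice of $y$, the point $z_t$ lies in a star $X_e$ with $w(e)<3\delta$. Let $u_i$ be an endpoint of $e$. Both required distance bounds follow. Moreover, $u_i\in B(y,1-5\gamma)$, so $u_i\notin W$.
\end{proof}

\subsection{The upper bound}
\label{sec:upper}

\begin{theorem}
\label{thm:upper}
There is an absolute constant $\sigma_0>0$ such that, whenever $\sigma\le\sigma_0$,
\[
\rho(k,\ell)\le2-2\sigma(\Lambda-7\log\Lambda-47).
\]
\end{theorem}

\begin{proof}
Otherwise, some instance satisfies~\eqref{eq:contra} after scaling. Apply Lemma~\ref{lem:far} with $\tau=\delta$ to the vertices of Lemma~\ref{lem:walk}. After renumbering, there is a point $y$ with $d(y,u_i)>2-\delta$ for $1\le i\le q$. Let $R$ be a shortest path of length $\delta$ starting at $y$.

For $z\in R$, $i\le q$, and $v\in T_i$,
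\[
d(z,v)>2-2\delta-(1-3\delta)=1+\delta\ge p_v.
\]
Thus the balls of $qt$ stations in $L'$ miss $R$. If the ball of a station $b\notin L'$ meets $R$, then
\[
d(b,a_1)>2-2\delta-(8\gamma+4\delta)-(1-10\gamma)\ge1+\gamma.
\]
These stations have total budget at most $\mu(a_1)\le q\delta$. By Corollary~\ref{cor:average}, some point of $R$ lies in at most $2q$ of their balls. This point is covered $k$ times, so~\eqref{eq:Lprime} gives
\[
k\le|L'|-qt+2q\le k+\Delta+42q-qt.
\]
Hence $t\le\Delta/q+42=\Lambda-7\log\Lambda-5$, contradicting~\eqref{eq:t}.
\end{proof}

\subsection{A matching lower-bound instance}
\label{sec:lower}

We now assume only that $\sigma\le1/2$. Set
\[
h=\lceil\Lambda\rceil+1,\qquad R=2^{h-1},\qquad N=k+qh.
\]
Let $\varphi_1=1$ and $\varphi_i=2^{i-2}$ for $i\ge2$, so that each weight after the first equals the sum of its predecessors. For $x\in\mathbb Z^N$, define
\[
\Phi(x)=\min_\pi\sum_{i=1}^N\varphi_i\,x^+_{\pi(i)},
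\]
where $\pi$ ranges over all permutations. Any nonincreasing ordering of the values $x_i^+$ attains the minimum. Call $x$ a \emph{profile} if
\begin{enumerate}
\item[(i)] $\Phi(x)\le R$;
\item[(ii)] $\max_ix_i^++\max_i(-x_i)^+\le R$;
\item[(iii)] $x$ has at most $qh$ negative coordinates.
\end{enumerate}
By (i), a profile has at most $h$ positive coordinates. By (i) and (ii), the only profile with $x_j=R$ has all other coordinates zero. We call it the \emph{terminal} $s_j$.

For a profile $x$ with $x_j<R$, obtain $x^{(j)}$ by increasing coordinate $j$ by one and moving every other nonzero coordinate one unit towards zero.

\begin{lemma}
\label{lem:profile}
The vector $x^{(j)}$ is a profile.
\end{lemma}

\begin{proof}
We first check (i). If $x_j<0$, no positive part increases. If $x_j\ge0$ and no other coordinate is positive, then $\Phi(x^{(j)})=x_j+1\le R$.

In the remaining case, order the positive parts of $x$ nonincreasingly, placing $j$ first among ties, and keep this ordering for $x^{(j)}$. If $j$ has position $i\ge2$, all earlier coordinates are positive and decrease. This offsets the increase $\varphi_i$. If $j$ is first, the second coordinate is positive and decreases, which suffices because $\varphi_2=\varphi_1$. Hence $\Phi(x^{(j)})\le\Phi(x)$.

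No negative coordinate is created, so (iii) is preserved. If $x$ has no negative coordinate, (ii) follows from (i). Otherwise, the second term in (ii) decreases by one and the first increases by at most one.
\end{proof}

\begin{theorem}
\label{thm:lower}
If $\sigma\le1/2$, there is a graph with unit edge lengths for which
\[
\frac{A_{k,\ell}}{\OPT_k}\ge2-2\sigma(\Lambda+3).
\]
\end{theorem}

\begin{proof}
Form a simple graph on the profiles by joining $x$ to each $x^{(j)}$. Take $q+1$ copies and, for each $j$, identify their copies of $s_j$. Call the result $G$. It is simple because $R\ge2$, so no two terminals are adjacent. Each coordinate changes by at most one along an edge, and repeating the $j$th move leads to $s_j$. Therefore $G$ is connected, and
\begin{equation}
\label{eq:distance}
d(x,s_j)=R-x_j
\end{equation}
for every vertex $x$, which we identify with its profile when taking coordinates.

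Give each terminal budget $R+1$. An edge incident to $x$ is covered by every $s_j$ with $x_j\ge0$. There are at least $N-qh=k$ such terminals, so $\OPT_k\le N(R+1)$.

Next, let $W$ be any set of at most $q$ vertices, and put
\[
y_j=-\max\bigl(\{0\}\cup\{x_j:x\in W\}\bigr).
\]
The coordinates of $y$ lie in $[-R,0]$, and at most $qh$ are negative. Thus $y$ is a nonterminal profile. Take it in a copy containing no nonterminal vertex of $W$. Every path from $x\in W$ to $y$ contains a terminal $s_j$. By~\eqref{eq:distance}, its length is at least $2R-x_j-y_j\ge2R$. Hence an edge incident to $y$ has response cost at least $2R$ from every vertex of $W$.

Consider a $k$-fold cover with at most $\ell$ stations, and call a station \emph{cheap} if its budget is below $2R$. If there were $q$ cheap stations, some edge would be missed by all $q$ and covered at most $\ell-q=k-1$ times. There are therefore fewer than $q$, and some edge is missed by all of them. The stations covering that edge cost at least $2Rk$. Since $1/R\le\sigma$ and $h\le\Lambda+2$,
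\[
\frac{A_{k,\ell}}{\OPT_k}\ge\frac2{(1+\sigma h)(1+1/R)}
\ge2(1-\sigma h-\sigma)\ge2-2\sigma(\Lambda+3).\qedhere
\]
\end{proof}

Theorems~\ref{thm:upper} and~\ref{thm:lower} together give the main result.

\begin{corollary}
\label{cor:main}
Uniformly in $k$ and $\ell$, as $\sigma=(\ell-k+1)/k\to0$,
\[
\rho(k,\ell)=2-2\sigma\log\frac1\sigma+O\!\left(\sigma\log\log\frac1\sigma\right).
\]
In particular, as $k\to\infty$,
\[
\sup_G\frac{U_k}{\OPT_k}=2-\frac{2\log k}k+O\!\left(\frac{\log\log k}k\right).
\]
\end{corollary}

\section{Approximation with linearly many stations}
\label{sec:many}

\subsection{Replacing light stations along trees}

Merging two intersecting balls can reduce the multiplicity on their intersection, so the merging argument for ordinary coverage does not apply directly. We instead replace the stations of small budget by balls around nested trees, using one ball for each level of multiplicity.

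\begin{theorem}
\label{thm:many}
For all $k\ge1$ and $0<\varepsilon\le1/10$, if $\ell\ge2^{3+2/\varepsilon^3}k$, then
\[
\rho(k,\ell)\le1+10\varepsilon.
\]
\end{theorem}

\begin{proof}
Scale so that $\OPT_k=k$, and fix an optimal solution. Since $U_k\ge k$, we have $\diam(X)\ge1$. Hence a shortest path of length $1/2$ starts at every point.

\smallskip\noindent\textit{Step 1: choosing a scale.}
For $\theta_i=\varepsilon^22^{-i}$,
\[
\sum_{i\ge1}\theta_i\,|\{v:p_v>\theta_i\}|\le2\sum_vp_v=2k.
\]
Some term with $i\le\lceil2/\varepsilon^3\rceil$ is at most $\varepsilon^3k$. Fix this $i$, and put $r=2^{-i}$ and $\theta=\varepsilon^2r$. Call a station \emph{heavy} if $p_v>\theta$, and \emph{light} otherwise. There are at most $\varepsilon k/r$ heavy stations. Keep them and add $r$ to each budget, at an extra cost of at most $\varepsilon k$.

For $x\in X$, let $g(x)$ be $k$ minus the number of enlarged balls containing $x$. If an original heavy ball meets $B(x,r)$, its enlargement contains $x$. Hence every point of $B(x,r)$ lies in at least $g(x)$ light balls. Let $S_0$ be the total light budget.

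\smallskip\noindent\textit{Step 2: growing a forest.}
Start with $Y=\varnothing$. While some point satisfies $g(x)>0$ and $d(x,Y)>\varepsilon r$, choose such a point with $g(x)$ largest. If $d(x,Y)\le r$, add to $Y$ a shortest path from $x$ to $Y$. Otherwise, add a shortest path of length $r$ starting at $x$, which begins a new component. Give the added path \emph{level} $g(x)$.

The starting points are more than $\varepsilon r$ apart, so the process ends. Levels are nonincreasing. Each new path meets its predecessors at most at its last point, so every component of $Y$ is a tree. Each point $x$ with $g(x)>0$ remains eligible until a path comes within $\varepsilon r$ of it. That path has level at least $g(x)$.

Trim each path by removing its final portion of length $3\theta$. Its length was at least $\varepsilon r$, so at least a $1-3\varepsilon$ fraction remains. A trimmed path is at distance at least $3\theta$ from all earlier paths. Thus a light ball meets at most one trimmed path. Each point of a path of level $j$ lies in at least $j$ light balls, so Lemma~\ref{lem:balls} gives
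\begin{equation}
\label{eq:forest}
\sum_{\text{paths}}\text{level}\cdot\text{length}\le\frac{2S_0}{1-3\varepsilon}\le3k.
\end{equation}

\smallskip\noindent\textit{Step 3: placing the new stations.}
Fix a component $T$. For $j$ from $1$ to the level of its first path, let $T_j$ be the union of its paths of level at least $j$. This is a tree of total length $\lambda(T_j)\ge r$. The midpoint of a longest path in $T_j$ is within $\lambda(T_j)/2$ of all of $T_j$. Moving this point by at most $3\theta$ puts it on a trimmed path of $T_j$, where it lies in at least $j$ light balls.

In increasing order of $j$, choose the center of one of these balls that was not chosen for $T_1,\ldots,T_{j-1}$. Give it the new budget
\[
\frac{\lambda(T_j)}2+4\theta+\varepsilon r\le(1+3\varepsilon)\frac{\lambda(T_j)}2.
\]
Its new ball contains every point within $\varepsilon r$ of $T_j$. Different components choose different vertices, because a light ball meets at most one trimmed path. Close all other light stations.

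A point $x$ with $g(x)>0$ is within $\varepsilon r$ of $T_{g(x)}$ for some component $T$. It therefore lies in the new balls of $T_1,\ldots,T_{g(x)}$, and we have a $k$-fold cover. The sum of all $\lambda(T_j)$ equals the left-hand side of~\eqref{eq:forest}. Hence the cost is at most
\[
k-S_0+\varepsilon k+\frac{1+3\varepsilon}{1-3\varepsilon}S_0\le(1+10\varepsilon)k.
\]
Since $\lambda(T_j)\ge r$, the number of stations is at most $\varepsilon k/r+3k/r\le2^{i+2}k\le\ell$.
\end{proof}

For fixed $k$ and $\varepsilon$, a solution with this guarantee can be found in polynomial time. Take the smallest admissible $\ell$, and enumerate the stations and their budget thresholds $c_v(e)$ as in~\cite{niu2026}.

\subsection{A lower-bound instance for linear station limits}

\begin{lemma}
\label{lem:linear}
If $c$ is a positive integer and $k\le\ell\le ck$, then $\rho(k,\ell)\ge1+4^{-2c-1}$.
\end{lemma}

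\begin{proof}
Let $b=2c$, and take a path with edge lengths $4,4,4^2,4^2,\ldots,4^b,4^b$. Write its length as $2S$, so that $2S<4^{b+1}$. Every ordinary cover of this path costs at least $S$.

Suppose such a cover costs less than $S+1$. Reduce its budgets to their integer thresholds. Each remaining station must then cover a block of edges on each side whose length equals its budget. Suppose the right block ends with an edge of length $4^i$. All shorter edges have total length below $4^i$, so the left block contains the other edge of length $4^i$. Both blocks are therefore single edges, and the cover has at least $b$ stations.

For each $i$, attach $k-1$ leaves, by edges of length $\xi$, to the vertex between the two edges of length $4^i$. Giving this vertex and its leaves budget $4^i+2\xi$ shows that $\OPT_k\le k(S+2b\xi)$.

Now take a $k$-fold cover with at most $ck$ stations. Move each leaf station to its neighbor, keeping coinciding stations separate. The path edges covered by a station form an interval, so Lemma~\ref{lem:split} splits the stations into $k$ covers of the path. At most $k/2$ of these have $b$ or more stations. The cost is thus at least $kS+k/2$. Letting $\xi\to0$ gives $\rho(k,\ell)\ge1+1/(2S)$.
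\end{proof}

\begin{corollary}
Along any sequence of pairs $\ell\ge k$ with $k\to\infty$,
\[
\rho(k,\ell)\to2\iff\ell/k\to1,\qquad
\rho(k,\ell)\to1\iff\ell/k\to\infty.
\]
\end{corollary}

\begin{proof}
If $\ell/k\to1$, then $\sigma\to0$ and Corollary~\ref{cor:main} applies. Otherwise, $\sigma$ is bounded away from zero on a subsequence. On it, decrease $\ell$ so that $\sigma$ tends to a sufficiently small positive constant. Monotonicity and Theorem~\ref{thm:upper} keep the original ratios bounded away from $2$. The second equivalence follows from Theorem~\ref{thm:many} and Lemma~\ref{lem:linear}.
\end{proof}

\section{Conclusion and future directions}

For large $k$ and $s=o(k)$, allowing $s$ spare stations gives worst-case ratio
\[
2-(2+o(1))\,\frac{s+1}k\log\frac k{s+1},
\]
while linearly many stations reach any fixed ratio above $1$. Theorem~\ref{thm:upper} requires small $\sigma$, and hence large $k$, so it does not narrow the interval $[4/3,5/3]$ for $\rho(2,2)$ from~\cite{niu2026}. We do not know whether the error in Corollary~\ref{cor:main} can be reduced to $O(\sigma)$. The rate at which the ratio approaches $1$, uniformly in $k$, is also left open by Theorem~\ref{thm:many} and Lemma~\ref{lem:linear}.

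\begin{thebibliography}{10}

\bibitem{toregas1971}
C. Toregas, R. Swain, C. ReVelle, L. Bergman, The location of emergency service facilities, Operations Research 19 (1971) 1363--1373.

\bibitem{hogan1986}
K. Hogan, C. ReVelle, Concepts and applications of backup coverage, Management Science 32 (1986) 1434--1444.

\bibitem{angel2026}
E. Angel, E. Bampas, E. Bampis, V. Chau, J. Cohen, A. Kononov, Y. Zhang, Emergency Vertex Cover, arXiv:2609.20061 (2026).

\bibitem{niu2026}
Q. Niu, R. Jia, Approximation algorithms for Emergency Vertex Cover with few stations and fault-tolerant coverage, arXiv:2610.19537 (2026).

\bibitem{grandoni2026}
F. Grandoni, A. Gupta, J. Yadav, A PTAS for the minimum sum of radii problem, arXiv:2612.20647 (2026).

\bibitem{bhowmick}
S. Bhowmick, T. Inamdar, K. Varadarajan, On metric multi-covering problems, arXiv:1602.04152 (2016).

\bibitem{beaudou}
L. Beaudou, R. C. Brewster, F. Foucaud, Broadcast domination and multipacking: bounds and the integrality gap, arXiv:1803.02550 (2018).

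\bibitem{hypercubes}
D. Rajendraprasad, V. Sani, B. Sasidharan, J. Sen, Multipacking in hypercubes, arXiv:2507.01565 (2025).

\bibitem{misra1982}
J. Misra, D. Gries, Finding repeated elements, Science of Computer Programming 2 (1982) 143--152.

\bibitem{erdos1989}
P. Erd\H{o}s, J. Pach, R. Pollack, Z. Tuza, Radius, diameter, and minimum degree, Journal of Combinatorial Theory, Series B 47 (1989) 73--79.

\end{thebibliography}

\end{document}
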